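# How close can k-LRU get to LFU? A tight bound for contents with finite lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-LRU policy protects a cache with $k-1$ LRU filters, normally of the same size as the cache. We determine how close it can get to LFU with known popularities when $k$, all filter sizes and all insertion probabilities are free. We consider large caches fed by Poisson requests, for objects whose lifetimes are exponential with mean $L$, under a class of popularity laws that includes Zipf laws of exponent below 1. The smallest achievable loss of hit probability is $\Theta(L^{-\gamma_*})$, where $\gamma_*=1-1/\log_2(3+\sqrt5)=0.5813\ldots$ This order is attained by filters whose eviction times follow a self-similar pattern. Equal sizes lose $\Omega(\log^{-4}L)$ for every $k$, whereas a policy that counts requests loses $O(L^{-1}\log L)$.

## I. Introduction and paper contributions

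An LRU cache admits every requested object, however unpopular. Martina, Garetto and Leonardi [1] studied two simple remedies. Under $q$-LRU an object is admitted with probability $q$. Under $k$-LRU it must first advance through $k-1$ meta-caches, which store only pointers. Using Che's approximation, they argued that under static popularity both policies tend to the optimal policy, LFU, as $q\to0$ or $k\to\infty$. They gave all stages of $k$-LRU the same size, since their numerical explorations showed little benefit from tuning.

These limits have a cost. A more selective filter takes longer to admit a new object, and objects do not stay popular forever. We therefore ask how small the loss against LFU can be made when objects have mean lifetime $L$, and whether equal sizes are the right choice.

We answer both questions for the family of policies with arbitrary depth, sizes and insertion probabilities. Lifetimes are exponential, the popularity law satisfies the conditions of Sec. II-B, and the catalogue and the caches grow proportionally before $L$ grows. The parameters of a policy may depend on $L$ and on the popularity law. In this setting we prove the following.

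i) Every policy of the family loses $\Omega(L^{-\gamma_*})$, with $\gamma_*=0.5813\ldots$ (Theorem 1).

ii) A $k$-LRU policy with suitable sizes loses $O(L^{-\gamma_*})$ (Theorem 3). The two bounds also match under the constraint $k\le L^\kappa$, for every fixed $\kappa>0$.

iii) With equal or nondecreasing sizes, the loss is $\Omega(\log^{-4}L)$ whatever the depth (Theorem 2). Tuning the sizes thus turns a logarithmic decay into a polynomial one.

iv) A policy that counts requests loses $O(L^{-1}\log L)$ (Proposition 3). The barrier in i) is therefore due to the structure of $k$-LRU.

The bounds concern actual LRU caches. We compute with Che's approximation, and verify that it is exact in the limit that we consider. The main tool is a formula for the hit probability that holds for any ordering of the eviction times.

## II. System assumptions

### A. Traffic model

We use a shot noise model [7] with rectangular shots. Let $L\ge2$ and $\mu=1/L$. Objects are born according to a Poisson process of rate $M\mu$. Each object independently draws a rate $\lambda>0$ and an independent exponential lifetime of mean $L$. While alive, it is requested according to a Poisson process of rate $\lambda$. The mean number of live objects is $M$. Caches observe requests, but not rates, births or deaths.

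### B. Popularity law

The physical cache holds $\lceil cM\rceil$ objects, where $0<c<1$. We choose the time unit so that $\mathbb P(\lambda>1)=c$. We assume throughout that:

- $\lambda$ has a finite mean $\bar\lambda$ and a bounded density $g$;
- $g$ is bounded away from zero on an interval $J=[1-\delta_0,1+\delta_0]$, with $0<\delta_0\le1/2$.

A Zipf law of exponent $\alpha\in(0,1)$ corresponds to $\mathbb P(\lambda>x)=cx^{-1/\alpha}$ for $x\ge c^\alpha$, and satisfies both conditions.

Logarithms are natural unless a base is shown. The letter $K$ denotes positive constants that may change from line to line. They depend only on $g$ and on the fixed exponent $a$ or $\kappa$, where one appears.

### C. Policies

- **LFU** knows the rates and stores the $\lceil cM\rceil$ most popular live objects. As $M\to\infty$, its hit probability tends to $p_{\rm LFU}=\mathbb E[\lambda\mathbb I_{\{\lambda>1\}}]/\bar\lambda$.
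- A **chain** consists of LRU caches $1,\dots,k$, with sizes $\lceil c_iM\rceil$, $c_i>0$, and insertion probabilities $q_i\in(0,1]$. Cache $k$ is the physical one, so $c_k=c$. A request refreshes the object in every cache that holds it. If the request finds the object in cache $i-1$ but not in cache $i$, it inserts it into cache $i$ when an independent coin of probability $q_i$ succeeds. By convention, cache 0 holds everything.

The $q$-LRU policy is a chain with $k=1$. The $k$-LRU policy of [1] has $c_i=c$ and $q_i=1$ for all $i$.

Let $p_{\rm hit}$ be the stationary hit rate of the physical cache, divided by $M\bar\lambda$. The *loss* of a policy is
$$\Delta=p_{\rm LFU}-\lim_{M\to\infty}p_{\rm hit}.$$

## III. The Che approximation

Che's approximation [2] replaces cache $i$ by a time-to-live (TTL) cache, which drops an object when a fixed time $T_i$ has elapsed since its last request. Objects then evolve independently. The eviction times are chosen so that TTL cache $i$ holds $c_iM$ objects on average:
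$$c_i=\mu\,\mathbb E[\text{total time an object spends in TTL cache } i].\tag{1}$$

The right side depends only on $T_1,\dots,T_i$ and the insertion probabilities. It is continuous in the eviction times, by dominated convergence. It increases strictly from 0 to $\infty$ with $T_i$, since an admitted object stays for a time $T_i$ after its last refresh. Hence (1) is a bijection between positive size vectors and positive vectors of eviction times, and we may design a chain by choosing the $T_i$.

Let $p(\lambda)$ be the probability that a live object of rate $\lambda$ is in TTL cache $k$. Objects die at rate $M\mu$, and then stay cached for at most $T_k$. Thus
$$0\le c_k-\mathbb E[p(\lambda)]\le\mu T_k.\tag{2}$$

**Proposition 1.** *For every fixed $L$ and every chain, $\lim_{M\to\infty}p_{\rm hit}=\mathbb E[\lambda p(\lambda)]/\bar\lambda$.*

The proof is in Appendix A.

Now look backwards in time from an instant at which an object is alive. Let $G_1$ be the time since its last request, $G_2$ the preceding inter-request time, and so on. A gap that reaches the birth of the object is declared infinite. Up to the first infinite one, the gaps are i.i.d. with
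$$F(T)=\mathbb P(G\le T)=\frac{\lambda}{\lambda+\mu}\bigl(1-e^{-(\lambda+\mu)T}\bigr).$$

We work with the odds of an expiry and their elasticity,
$$r(\lambda,T)=\frac{1-F(T)}{F(T)},\qquad \ell(\lambda,T)=-\frac{\partial\log r}{\partial\log\lambda}.$$
With $z=(\lambda+\mu)T$ and $\rho=1/(e^z-1)$, we have
$$\lambda r=\mu+(\lambda+\mu)\rho,\qquad \ell=1+\frac\rho r\Bigl(\frac z{1-e^{-z}}-1\Bigr).$$
The last bracket lies in $[0,z]$. Since $\rho\le r$, we also have $\rho z=\rho\log(1+1/\rho)\le r\log(1+1/r)$. Therefore
$$r\ge\frac1{\lambda L},\qquad 1\le\ell\le1+\log(1+1/r)\le1+\log(1+\lambda L).\tag{3}$$
We write $r_i$ and $\ell_i$ for the values at $T=T_i$.

## IV. Chains with arbitrary sizes

### A. Hit probability

If the $T_i$ increase along the chain, a long gap removes an object from an initial segment of the stages. In general it removes the object from a scattered set of stages. We handle this by splitting the chain at its largest eviction time.

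Set $D(i,i)=1/q_i$. For $i<j$, let $m$ be the first index maximizing $T_m$ over $i\le m<j$, and set
$$D(i,j)=D(i,m)+D(m+1,j)+r_m\,D(i,m)\,D(m+1,j).\tag{4}$$
The splitting points do not depend on $\lambda$, and $D(i,j)\ge j-i+1$.

Let $j_0=0$, and let $j_l$ be the first index maximizing $T_j$ over $j_{l-1}<j\le k$. This sequence ends at some $j_s=k$.

**Proposition 2.** *For any eviction times and insertion probabilities,*
$$\frac1{p(\lambda)}=\prod_{l=1}^s(1+x_l),\qquad x_l=r_{j_l}\,D(j_{l-1}+1,j_l).\tag{5}$$

The proof is in Appendix B. For $k=1$, (5) is the $q$-LRU formula of [1]. For increasing eviction times and $q_i=1$, it gives the refined 2-LRU formula of [1] and its extension in [6].

### B. Selectivity

To imitate LFU, $p(\lambda)$ must rise steeply at $\lambda=1$. Its slope is governed by
$$\sigma(i,j)=-\frac{\partial\log D(i,j)}{\partial\log\lambda}\ge0.$$

Write (4) as $D=D_1+D_2+r_mD_1D_2$. Put $\alpha_1=D_1/D$, $\alpha_2=D_2/D$ and $\eta=1-\alpha_1-\alpha_2$. Differentiation gives
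$$\sigma=(1-\alpha_2)\sigma_1+(1-\alpha_1)\sigma_2+\eta\,\ell_m,\qquad\sigma(i,i)=0,\tag{6}$$
where $\sigma_1,\sigma_2$ refer to the two parts.

The first two coefficients sum to $1+\eta$. Joining two parts can thus amplify their selectivity, at the price of increasing $D$. The following lemma limits this amplification. For $0<a\le\sqrt5-2$, define
$$b(a)=1-(1+a)\log_2(1+a)+a\log_2a.$$
This function is decreasing, and $b(\sqrt5-2)=0.130\ldots>0$.

**Lemma 1.** *For $0<a\le\sqrt5-2$ and every segment $i,\dots,j$ of every chain,*
$$\sigma(i,j)\le\Bigl(\frac2a+\frac2{a^2}\Bigr)D(i,j)^a\,(j-i+1)^{b(a)}.$$

The proof is in Appendix C.

## V. Distance from LFU

The results of this section involve the exponents
$$\kappa_*=\frac1{\log_2(3+\sqrt5)}=0.4186\ldots,\qquad \gamma(\kappa)=2\kappa\log_2\bigl(2-2^{1-1/\kappa}\bigr),\quad0<\kappa\le\kappa_*.$$
Let $\varphi=(1+\sqrt5)/2$. From $3+\sqrt5=2\varphi^2$ and $2-\varphi^{-2}=\varphi$ we get $\gamma(\kappa_*)=1-\kappa_*=\gamma_*$.

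### A. Loss as a classification error

For a threshold $\lambda_0\in J$, define
$$\mathcal E(\lambda_0)=\mathbb E\bigl[\,|\lambda-\lambda_0|\cdot|\mathbb I_{\{\lambda>\lambda_0\}}-p(\lambda)|\,\bigr].$$
Proposition 1 gives $\bar\lambda\Delta=\mathcal E(1)+c-\mathbb E[p]$. Moreover, $\mathbb E[\lambda\mathbb I_{\{\lambda>1\}}]\le\lambda_0c+\mathbb E[(\lambda-\lambda_0)^+]$. Together with (2), these give
$$\mathcal E(1)\le\bar\lambda\Delta\le\mathcal E(\lambda_0)+\lambda_0\bigl(c-\mathbb E[p]\bigr).\tag{7}$$

### B. Lower bounds

A chain loses hits for two reasons. First, a long chain is slow to admit new objects. By (3) and (5), $1/p\ge1+\sum_lx_l\ge1+k/(\lambda L)$. Integrating over $[1,1+\delta_0]$ in (7) gives
$$\Delta\ge K^{-1}\min\{1,k/L\}.\tag{8}$$

Second, a chain confuses objects whose rates are close to 1. Suppose that $0\le p'\le\Gamma$ on $J$, with $\Gamma\ge1$. If $p(1)\le1/2$, then $p\le3/4$ on an interval of length $\min\{\delta_0,1/(4\Gamma)\}$ to the right of 1. Otherwise, $p\ge1/4$ on such an interval to the left of 1. In both cases,
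$$\Delta\ge K^{-1}\Gamma^{-2}.\tag{9}$$

To bound $p'$, we differentiate (5) and use $\sum_lx_l/(1+x_l)\le\sum_l\log(1+x_l)=\log(1/p)$:
$$0\le\lambda p'\le p\log(1/p)\,\max_l\bigl\{\sigma(j_{l-1}+1,j_l)+\ell_{j_l}\bigr\}.\tag{10}$$
The finite lifetime enters through (3), which gives
$$D(j_{l-1}+1,j_l)=x_l/r_{j_l}\le\lambda L/p.\tag{11}$$

The function $p^{1-a}\log(1/p)$ is bounded on $(0,1)$. Hence Lemma 1, (3), (10) and (11) yield $p'\le KL^ak^{b(a)}$ on $J$. By (9),
$$\Delta\ge K^{-1}L^{-2a}k^{-2b(a)}.\tag{12}$$

Given $\kappa\le\kappa_*$, choose $a=1/(2^{1/\kappa}-1)$, which is at most $\sqrt5-2$. Then $a/\kappa+b(a)=\log_2\frac2{1+a}$, which means that $2a+2\kappa b(a)=\gamma(\kappa)$. Applying (12) when $k\le L^\kappa$, and (8) when $k>L^{\kappa_*}$, we obtain the lower bound.

**Theorem 1.** *Under the assumptions of Sec. II, every chain satisfies*
$$\Delta\ge K^{-1}L^{-\gamma_*}.$$
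*For fixed $0<\kappa\le\kappa_*$, every chain with $k\le L^\kappa$ satisfies $\Delta\ge K^{-1}L^{-\gamma(\kappa)}$.*

The usual configurations stay far from this bound.

**Theorem 2.** *Under the assumptions of Sec. II, every chain satisfies $\Delta\ge K^{-1}(k\log L)^{-2}$. If $c_1\le\dots\le c_k$, then also $\Delta\ge K^{-1}\log^{-4}L$, uniformly in $k$.*

*Proof.* By (6), $\sigma(i,j)\le\sum_{m=i}^{j-1}\ell_m$. Thus (3) and (10) give $p'\le Kk\log L$ on $J$, and (9) proves the first claim.

If $T_{i+1}\le T_i$, then TTL cache $i+1$ is always contained in TTL cache $i$. Indeed, an object enters the former only when it is refreshed in the latter, and cannot leave the latter first. The inclusion is strict with positive probability, so $c_{i+1}<c_i$. Nondecreasing sizes therefore force $T_1<\dots<T_k$.

In this case (5) has a single factor, and each step of (4) splits off the last stage. At that step,
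$$\eta\le1-\frac{D(1,j)}{D(1,j+1)}\le\log\frac{D(1,j+1)}{D(1,j)}.$$
Summing (6) gives $\sigma(1,k)\le(\max_m\ell_m)\log D(1,k)$. By (3), (10) and (11), $p'\le K\log^2L$ on $J$, and (9) applies. ∎

### C. Ruler chains

Equation (6) suggests joining two identical parts, and repeating the operation. A *ruler chain* has $k=2^h$ stages and $q_i=1$. Given times $t_0<\dots<t_h$, we set $T_i=t_j$ when $2^j$ is the largest power of two dividing $i$. For $h=4$, the eviction times are
$$t_0\ t_1\ t_0\ t_2\ t_0\ t_1\ t_0\ t_3\ t_0\ t_1\ t_0\ t_2\ t_0\ t_1\ t_0\ t_4 .$$
With $D^{(j)}=D(1,2^j)$, equations (4) and (5) become
$$D^{(0)}=1,\qquad D^{(j+1)}=D^{(j)}\bigl(2+r(\lambda,t_j)D^{(j)}\bigr),\qquad\frac1p=1+r(\lambda,t_h)D^{(h)}.\tag{13}$$

We choose the $t_j$ so that, after normalization, an object of rate $\lambda_0$ sits at a repelling fixed point of this recursion. More popular and less popular objects are then driven apart at every level.

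**Theorem 3.** *Under the assumptions of Sec. II, fix $0<\kappa\le\kappa_*$. For all large $L$ there is a ruler chain with $k\le L^\kappa$, $c_k=c$ and all $c_i\le2$, such that $\Delta\le KL^{-\gamma(\kappa)}$. Consequently,*
$$\inf_{\text{chains with }k\le L^\kappa}\Delta=\Theta\bigl(L^{-\gamma(\kappa)}\bigr),\qquad\inf_{\text{all chains}}\Delta=\Theta\bigl(L^{-\gamma_*}\bigr).$$

The proof is in Appendix D.

### D. Comparison and insights

A policy outside the family can do polynomially better.

**Proposition 3.** *Under the assumptions of Sec. II, for all large $L$ there is a policy with cache size $\lceil cM\rceil$ and loss $\Delta\le KL^{-1}\log L$. It observes only requests, and inserts an object only when it is requested.*

The proof is in Appendix E. The table collects our bounds.

| Policy | Loss against LFU |
|---|---|
| $q$-LRU, or any chain of bounded depth | $\Omega(\log^{-2}L)$ |
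| Equal or nondecreasing sizes, any depth | $\Omega(\log^{-4}L)$ |
| Best chain with $k\le L^\kappa$, $\kappa\le\kappa_*$ | $\Theta(L^{-\gamma(\kappa)})$ |
| Best chain | $\Theta(L^{-0.5813\ldots})$ |
| Request counters | $O(L^{-1}\log L)$ |

Two further conclusions follow. First, probabilistic insertion improves the optimum by at most a constant factor, since ruler chains do not use it. Second, the optimal depth is determined: by (8) and (12), any chain with loss $O(L^{-\gamma_*})$ has $\Theta(L^{\kappa_*})$ stages.

The polynomial decay needs many stages, so our results are compatible with the numerical observations in [1]. We do not claim that the logarithmic exponents in Theorem 2 are sharp.

## VI. Related work

The constant eviction time approximation goes back to Fagin [3] and Che et al. [2]. It was justified for plain LRU in [3]–[5], and extended to $q$-LRU and $k$-LRU in [1]. For $k>2$, the analysis in [1] also assumes that adjacent stages are independent, which we do not.

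The closest work is that of Gast and Van Houdt [6]. They derived a TTL model of $k$-LRU with equal sizes that needs no independence assumption. Under the independent reference model, they showed that the transient dynamics converge to a differential equation whose fixed point is that model. Proposition 2 extends their formula to non-monotone eviction times, which our construction requires. Proposition 1 is the stationary statement that we need for our traffic model.

Another filtered LRU scheme, persistent-access caching, was shown in [11] to be nearly optimal under static Zipf popularity. For dynamic contents, Garetto et al. [8] evaluated $q$-LRU and 2-LRU, exploiting the renewal structure given by exponential lifetimes, as we do in Sec. III. Li et al. [9] studied the tension between accuracy and learning speed through upper bounds on mixing times, for several policies including $k$-LRU. Leconte et al. [10] proved that an age-dependent threshold on request counts is asymptotically optimal for shots of fixed duration and known birth times. Proposition 3 uses a variant of their idea. We know of no earlier lower bound covering all configurations of $k$-LRU, and of no configuration previously shown to have polynomially small loss.

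Our method borrows from probability amplification. Iterating a map near a repelling fixed point is the idea of Moore and Shannon [12] and Valiant [13]. Boppana [14] proved matching limits for read-once formulas, bounding a derivative by induction over the formula. Lemma 1 follows this strategy. Our recursion and inequality differ from his, since they must control the depth $k$ and the quantity $D$ together.

## VII. Conclusions

For large caches and exponential lifetimes, we have determined up to constant factors how far $q$-LRU and $k$-LRU can be pushed towards LFU. Equal sizes allow at best a logarithmic decay of the loss, while a self-similar choice attains the optimal exponent $0.5813\ldots$ That choice depends on the popularity law and on $L$. It remains open whether sizes chosen without this knowledge can attain the same exponent.

## Appendix A. Proof of Proposition 1

**Coupling.** We drive the LRU chain and the TTL chain with the same stationary requests and coins. The LRU state is a function of the past. Indeed, the past almost surely contains a period in which $\max_i\lceil c_iM\rceil$ new objects are each requested $k$ times in a row, with all coins successful and no other requests. Such a period fills all caches and determines their state.

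Let $S_i$ and $\tilde S_i$ be the contents of LRU cache $i$ and TTL cache $i$. For an integer $N$, call an object *exceptional* if $\lambda\notin[1/N,N]$. Exceptional objects are requested at mean total rate $M\varepsilon_N$, where $\varepsilon_N\to0$ as $N\to\infty$.

A set of objects determined by the past, of mean size $o(M)$, is requested at mean rate at most $N\cdot o(M)+M\varepsilon_N$ for every $N$. This rate is therefore $o(M)$. It thus suffices to prove
$$\mathbb E|S_i\triangle\tilde S_i|=o(M).$$

We use induction on $i$, the case $i=0$ being trivial. Call a request *bad* if it finds its object in $S_{i-1}\triangle\tilde S_{i-1}$. By induction, a bounded time interval contains $o(M)$ bad requests on average.

Drop the index $i$. An object of $S$ is *overdue* if its last request is at least $T$ old, in which case it is not in $\tilde S$. Define
$$X=|S\setminus\tilde S|,\qquad Y=|\tilde S\setminus S|,\qquad V=\#\{\text{overdue objects}\},\qquad Z=X-V\ge0.$$

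**Fluid limit.** Each of $X,Y,V$ changes by at most 2 at a request, by at most 1 exactly a time $T$ after a request, and at no other time. By the law of large numbers, the cumulative number of requests divided by $M$ converges to a linear function, uniformly on bounded intervals. Also, $Y-X=|\tilde S|-\lceil c_iM\rceil$, where $|\tilde S|$ is Poisson with mean $c_iM$.

Hence the processes $(X,Y,V)/M$ are tight. Every subsequential limit has the form $(x,x,v)$, is stationary, has Lipschitz paths, and satisfies $0\le v\le x\le c_i$. We show that $x=0$.

**Step 1: $x$ decreases strictly where $v>0$.** Fix rational times $s<t$. While $V>0$, the LRU cache evicts only overdue objects. An object can then join $\tilde S\setminus S$ only at a bad request.

Condition on the requests and coins up to time $s$, and on the rates of the objects requested so far. These objects have independent futures. An object of $\tilde S$ is alive with conditional probability at least $e^{-(\lambda+\mu)T}$.

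Say that an object has a *burst* if it receives $k$ requests in $(s,t]$, within a window shorter than every eviction time and with all coins successful. The non-exceptional objects of $\tilde S\setminus S$ have bursts independently, each with probability at least some $\pi>0$ that does not depend on $M$. The last request of a burst finds the object in $\tilde S_{i-1}$. Unless that request is bad, it leaves the object in $S$.

The set $\tilde S$ contains at most $M(T\varepsilon_N+o(1))$ exceptional objects. Passing to the limit, on the event that $v>0$ throughout $[s,t]$ we have almost surely
$$x(t)\le x(s)-\pi\,\bigl(x(s)-T\varepsilon_N\bigr).$$
This holds for every $N$, with $\pi$ depending on $N$, and $x(s)\ge v(s)>0$. Therefore $x(t)<x(s)$.

**Step 2: $v$ vanishes.** An object of $S\cap\tilde S$ that expires from $\tilde S$ becomes overdue. An object can thus start being counted in $Z$ only at a bad request or at a request for an overdue object. Non-exceptional overdue objects are requested at total rate at most $NV$. In the limit,
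$$(x-v)'\le Nv+\varepsilon_N\quad\text{almost everywhere, for every }N.$$

On $\{v=0\}$ we have $v'=0$ almost everywhere, and so $x'\le0$ there. With Step 1, this shows that $x$ is nonincreasing. Being bounded and stationary, it is constant in time. Step 1 then forces $v\equiv0$.

**Step 3: $x$ vanishes.** An object counted in $Z(0)$ is dead at time 1 with probability at least $1-e^{-\mu}$. If so, it is not counted in $Z(T+2)$. By Step 2, the mean number of objects that start being counted during $[0,T+2]$ is $o(M)$ along the subsequence. Stationarity gives $\mathbb E[x(0)]\le e^{-\mu}\mathbb E[x(0)]$, so $x=0$.

Since $X/M$ is bounded, $\mathbb E[X]=o(M)$. Finally, $\mathbb E[Y]\le\mathbb E[X]$. ∎

## Appendix B. Proof of Proposition 2

Let $P(i,j)$ be the value of $p(\lambda)$ for the TTL chain formed by stages $i,\dots,j$ alone, with stage $i-1$ holding everything.

We explore the history of the object backwards, starting from the set $U=\{j\}$. At step $n$ we delete from $U$ every $l$ with $T_l<G_n$. For each remaining $l$, we add $l-1$ if the coin of stage $l$ succeeded at the $n$-th most recent request. The object is in cache $j$ exactly when the exploration reaches $i-1$ before $U$ becomes empty. We prove two claims, which together give (5).

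**(a) If $i\le m<j$ and $T_m=\max\{T_i,\dots,T_j\}$, then $P(i,j)=P(i,m)P(m+1,j)$.**

The exploration must first reach $m$, which has probability $P(m+1,j)$. At that moment $U$ contains no smaller index. From then on $m$ stays in $U$ until a gap exceeds $T_m$, and such a gap empties $U$. The indices up to $m$ therefore evolve as a fresh exploration started from $\{m\}$.

**(b) If $T_j=\max\{T_i,\dots,T_j\}$, then $1/P(i,j)=1+r_jD(i,j)$.**

We use induction on $j-i$. For $i=j$, the claim follows from $P=F(T_j)\bigl(q_j+(1-q_j)P\bigr)$.

For $i<j$, take $m$ as in (4) and regard $T=T_j\ge T_m$ as a variable. Write $P(i,j)=F(T)Q(T)$, where $Q(T)$ is the probability of success given $G_1\le T$. A gap in $(T_m,T]$ deletes every index except $j$. It thus returns the exploration to the distribution that it had after its first step. Consequently,
$$Q(T)=Q(T_m)+\bigl(1-Q(T_m)\bigr)\frac{F(T)-F(T_m)}{1-F(T_m)}\,Q(T).$$
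Rearranging shows that $(1/Q(T)-1)/(1-F(T))$ does not depend on $T$. Hence neither does
$$\frac{1/P(i,j)-1}{r(\lambda,T)}=1+\frac{1/Q(T)-1}{1-F(T)}.$$

At $T=T_m$, claim (a) and the induction hypothesis give
$$1/P(i,j)=\bigl(1+r_mD(i,m)\bigr)\bigl(1+r_mD(m+1,j)\bigr)=1+r_mD(i,j).$$
The constant ratio therefore equals $D(i,j)$. ∎

## Appendix C. Proof of Lemma 1

Write $b=b(a)$. We first show that, for all $\alpha_1,\alpha_2,\nu\in(0,1)$,
$$(1-\alpha_2)\,\alpha_1^a\,\nu^b+(1-\alpha_1)\,\alpha_2^a\,(1-\nu)^b\le1.\tag{14}$$

**Reduction to one variable.** Call the two terms $U_1$ and $U_2$. Put $t=U_1/(U_1+U_2)$, $\bar t=1-t$ and $H(t)=-t\log t-\bar t\log\bar t$. Then
$$\log(U_1+U_2)=t\log U_1+\bar t\log U_2+H(t).$$
For positive $s,s'$ and $x\in(0,1)$, we have
$$s\log x+s'\log(1-x)\le s\log s+s'\log s'-(s+s')\log(s+s').$$
We apply this separately to the terms in $\alpha_1$, in $\alpha_2$ and in $\nu$. With $u=at+\bar t$ and $v=a\bar t+t$, the result is
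$$\log(U_1+U_2)\le\Psi(t):=a\log a-(a+b)H(t)-u\log u-v\log v.$$

The function $\Psi$ is symmetric about $1/2$, and $\Psi(0)=0$. The definition of $b$ gives $\Psi(1/2)=0$. Using $u+v=1+a$ and $uv=a+(1-a)^2t\bar t$, we find
$$t\bar t\,\Psi''(t)=a+b-(1+a)\frac{(1-a)^2t\bar t}{a+(1-a)^2t\bar t}.$$
The right side decreases on $(0,1/2]$. So there is $t_0\le1/2$ such that $\Psi$ is convex on $[0,t_0]$ and concave on $[t_0,1/2]$.

On the second interval $\Psi\le0$, because $\Psi(1/2)=\Psi'(1/2)=0$. On the first, $\Psi\le\max\{\Psi(0),\Psi(t_0)\}\le0$. This proves (14).

**Induction.** Define
$$\Phi(D)=\int_1^D2(1+\log x)\,x^{-1-a}\,{\rm d}x\le\frac2a+\frac2{a^2}.$$
We show that a segment of $n$ stages satisfies $\sigma\le\Phi(D)D^an^b$. This is clear for $n=1$.

For $n>1$, split the segment as in (6), into parts of $\nu n$ and $(1-\nu)n$ stages. Let $D_+=\max\{D_1,D_2\}$. By induction and (14), the first two terms of (6) sum to at most $\Phi(D_+)D^an^b$.

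For the third term, put $\delta=1-D_+/D$. Then $\delta\ge\eta$ and $\delta\ge1/D$. Since $1/r_m=D_1D_2/(\eta D)\le D/\eta$, inequality (3) gives
$$\eta\,\ell_m\le\eta\bigl(2+\log(D/\eta)\bigr)\le\delta\bigl(2+\log(D/\delta)\bigr)\le2\delta(1+\log D).$$
The middle step holds because $x(2+\log(D/x))$ increases on $(0,1]$.

The integrand of $\Phi$ is decreasing, so $2\delta(1+\log D)\le(\Phi(D)-\Phi(D_+))D^a$. Adding the two bounds completes the induction. ∎

## Appendix D. Proof of Theorem 3

**Meeting the size constraint.** We begin with an observation that is also used in Appendix E. Consider a rule that treats objects independently and has a parameter $\lambda_0\in J$. Let its mean occupancy be $m(\lambda_0)M$, with $m$ continuous. Suppose that, for some $\varepsilon\le1$ and all $\lambda_0\in J$,
$$\mathcal E(\lambda_0)\le\varepsilon,\qquad0\le m(\lambda_0)-\mathbb E[p]\le\varepsilon.\tag{15}$$

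Treating the rates within $\sqrt\varepsilon$ of $\lambda_0$ separately, and using that $g$ is bounded, we get $|m(\lambda_0)-\mathbb P(\lambda>\lambda_0)|\le K\sqrt\varepsilon$. At the two ends of $J$, $\mathbb P(\lambda>\lambda_0)$ is strictly above and strictly below $c$. For small $\varepsilon$, the function $m$ therefore takes every value in $[c-\varepsilon,c]$. At any such value, the right side of (7) is at most $K\varepsilon$.

It thus suffices to construct ruler chains satisfying (15) with $\varepsilon=KL^{-\gamma(\kappa)}$, and then to choose $\lambda_0$ so that $m(\lambda_0)=c$.

**Eviction times.** Let $h\ge3$, and take $\theta_0,\dots,\theta_{h-1}\in[1/2,\bar\theta]$, where $\bar\theta<1$ depends only on $\kappa$. Define
$$\xi_j=\frac{2\theta_j}{1-\theta_j},\qquad A_j=\prod_{i<j}(1+\theta_i),\qquad B_j=\prod_{i<j}(1-\theta_i),\qquad d_j=\frac{2^j}{B_j}.$$
Note that $d_{j+1}=(2+\xi_j)d_j$. Our choices will satisfy
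$$\xi_{j+1}<\xi_j(2+\xi_j),\qquad d_h\le L/4.\tag{16}$$

We define the eviction times by
$$r(\lambda_0,t_j)=\xi_j/d_j\quad(j<h),\qquad r(\lambda_0,t_h)=1/d_h.$$
By (16), these values decrease strictly and are at least $2\mu/\lambda_0$. The function $r(\lambda_0,\cdot)$ decreases from $\infty$ to $\mu/\lambda_0$. So the $t_j$ exist, increase with $j$, and depend continuously on $\lambda_0$.

The formula for $\lambda r$ in Sec. III gives $t_h\le2\log(2+2L)$. By (2), the second condition in (15) holds with $KL^{-1}\log L$ in place of $\varepsilon$. The same bound, applied to each stage, gives $c_i\le2$ for large $L$.

Put $w_j=D^{(j)}(\lambda)/d_j$. Then $w_0=1$, and (13) becomes
$$w_{j+1}=w_j\Bigl(1-\theta_j+\theta_j\frac{r(\lambda,t_j)}{r(\lambda_0,t_j)}\,w_j\Bigr).$$
Since $\ell\ge1$, the ratio of odds is at most $\lambda_0/\lambda$ when $\lambda>\lambda_0$, and at least $\lambda_0/\lambda$ when $\lambda<\lambda_0$. We compare the recursion with the increasing maps
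$$f_j(w)=w(1-\theta_j+\theta_jw),\qquad\text{for which}\qquad f_j(w)-1=(w-1)(1+\theta_jw).$$

**Rates above $\lambda_0$.** Here $1-p\le w_h$. Put $\delta=(\lambda-\lambda_0)/(2\lambda)$, $u_1=1-\delta$ and $u_{i+1}=f_i(u_i)$. Then $w_i\le u_i$ for $i\ge1$, and the $u_i$ decrease. Let $j\le h$ be the first index with $u_j\le1/2$, or $j=h$ if there is none.

For $1\le i<j$,
$$\frac{1-u_{i+1}}{1-u_i}=1+\theta_iu_i\ge\max\{5/4,\ (1+\theta_i)u_i\}.$$
The first bound gives $\sum_{1\le i<j}(1-u_i)\le5/2$, and hence $\prod_{1\le i<j}u_i\ge e^{-5}$. The second then gives $1\ge1-u_j\ge e^{-5}\delta A_j/2$. Thus $\delta\le K/A_j$.

For $j\le i<h$ we have $u_{i+1}\le\frac34u_i$, so these $u_i$ sum to at most 2. Since $u_{i+1}=u_i(1-\theta_i)(1+\xi_iu_i/2)$, it follows that $u_h\le KB_h/B_j$. Altogether,
$$1-p(\lambda)\le K\sum_{j=1}^h\frac{B_h}{B_j}\,\mathbb I_{\{\delta\le K/A_j\}}.$$

For every $x>0$ we have $\mathbb E[(\lambda-\lambda_0)\mathbb I_{\{0<\delta\le x\}}]\le Kx^2$. This follows from the boundedness of $g$ when $x\le1/4$, and from $\bar\lambda<\infty$ otherwise. These rates therefore contribute at most $K\sum_jB_h/(A_j^2B_j)$ to $\mathcal E(\lambda_0)$.

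**Rates below $\lambda_0$.** Here $p\le1/w_h$, $w_1\ge1+(\lambda_0-\lambda)/3$ and $w_{i+1}\ge f_i(w_i)$. Step $i$ multiplies $w_i-1$ by at least $1+\theta_i$, so
$$w_{h-2}\ge1+(\lambda_0-\lambda)A_h/24.$$
For the last two steps we use $f_i(w)\ge w^2/2$, and obtain
$$p(\lambda)\le8\bigl(1+(\lambda_0-\lambda)A_h/24\bigr)^{-4}.$$
These rates contribute at most $KA_h^{-2}$.

Combining both ranges, uniformly in $\lambda_0\in J$,
$$\mathcal E(\lambda_0)\le KB_h\sum_{j=1}^h\frac1{A_j^2B_j}.\tag{17}$$
The function $(1+\theta)^2(1-\theta)$ decreases on $[1/2,1)$ and equals 1 at $\theta=1/\varphi$. This leads to two cases.

**Case $\kappa<\kappa_*$.** Take all $\theta_j$ equal to $\theta=1-2^{1-1/\kappa}>1/\varphi$, and take $h=\lfloor\kappa\log_2(L/4)\rfloor$. Then $d_h=2^{h/\kappa}$, condition (16) holds, and $k\le L^\kappa$. The terms of (17) grow geometrically, so
$$\mathcal E(\lambda_0)\le K(1+\theta)^{-2h}\le KL^{-\gamma(\kappa)}.$$

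**Case $\kappa=\kappa_*$.** The constant choice $\theta_i=1/\varphi$ would leave a factor $h$ in (17). We remove it by taking
$$\theta_i=\frac1\varphi-e_i,\qquad e_i=\frac1{i+10}-\frac1{h+9-i},\qquad0\le i<h.$$
Then $\theta_i\in[1/2,3/4]$ and $\xi_i\in[2,6]$, which gives the first part of (16).

Let $s_j=\sum_{i<j}e_i$. Uniformly in $j$ and $h$,
$$s_h=0,\qquad\sum_ie_i^2=O(1),\qquad s_j=\log\frac{(j+1)(h-j+1)}{h+1}+O(1).$$
Taylor's formula gives
$$\log A_j=j\log\varphi-s_j/\varphi+O(1),\qquad\log B_j=-2j\log\varphi+\varphi^2s_j+O(1).$$
Therefore $A_j^2B_j\ge K^{-1}(1+\min\{j,h-j\})^{\beta}$, where $\beta=\varphi^2-2/\varphi=1.38\ldots>1$. The sum in (17) is thus bounded.

Finally, $B_h=\Theta(\varphi^{-2h})$ and $d_h=\Theta((2\varphi^2)^h)=\Theta(2^{h/\kappa_*})$. Take $h=\lfloor\kappa_*\log_2L\rfloor-h_0$, with a constant integer $h_0\ge0$ large enough that $d_h\le L/4$. Then $k\le L^{\kappa_*}$ and
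$$\mathcal E(\lambda_0)\le K\varphi^{-2h}\le KL^{-\gamma_*}.$$

In both cases (15) holds with $\varepsilon=KL^{-\gamma(\kappa)}$. The matching lower bounds are those of Theorem 1. ∎

## Appendix E. Proof of Proposition 3

Fix $\lambda_0\in J$ and let $\tau=2\log L$. At each request for an object, other than its first, we test whether the mean of its inter-request times so far is at most $1/(\lambda_0+\mu)$. If so, the object is *eligible* until its next request or for a time $\tau$, whichever comes first. Let $p(\lambda)$ be the probability that a live object is eligible.

The number $n$ of past requests for a live object takes each value with probability at most $\mu/(\lambda+\mu)$. Given $n$, the gaps $G_1,\dots,G_n$ are independent exponentials of rate $\lambda+\mu$.

For $n\ge2$, the test disagrees with $\mathbb I_{\{\lambda>\lambda_0\}}$ only if the mean of $n-1$ unit exponentials differs from 1 by at least $|\lambda-\lambda_0|/2$. By the fourth moment bound, this has probability at most $\min\{1,K(n-1)^{-2}(\lambda-\lambda_0)^{-4}\}$. For $\lambda>\lambda_0$, a timeout has probability at most $e^{-\lambda\tau}\le1/L$. Summing over $n$,
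$$|\mathbb I_{\{\lambda>\lambda_0\}}-p(\lambda)|\le\min\Bigl\{1,\ \frac{K\mu}{\lambda+\mu}\Bigl(1+\frac1{(\lambda-\lambda_0)^2}\Bigr)\Bigr\}+\frac1L.$$

Integration gives $\mathcal E(\lambda_0)\le KL^{-1}\log L$. The mean number of dead eligible objects is at most $M\mu\tau$, and the mean number of eligible objects is continuous in $\lambda_0$. Hence (15) holds with $\varepsilon=KL^{-1}\log L$. We choose $\lambda_0$ so that $(c-\varepsilon)M$ objects are eligible on average.

The cache stores an object when a request makes it eligible, provided there is room, and drops it when it ceases to be eligible. By the law of large numbers, the number of eligible objects stays below $cM$ throughout $[-\tau,0]$ with probability tending to 1 as $M\to\infty$. On that event, the cache holds exactly the eligible objects at time 0. Its hit probability thus tends to $\mathbb E[\lambda p(\lambda)]/\bar\lambda$, and (7) gives $\Delta\le K\varepsilon$. ∎
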